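# The Critical Batch Size of Implicit Stochastic Gradient Descent for Wide Tanh PINNs on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit stochastic gradient descent (ISGD) has been proposed for training physics-informed neural networks (PINNs) with multi-scale solutions, but the accompanying convergence theorem uses the full batch. In this paper, we determine how small the batch can be in a model problem. We consider a periodic one-dimensional elliptic equation on $N$ equispaced points and a two-layer tanh network whose first layer is trained by exact proximal steps. The width is exponentially large, as the full-batch theory requires.

For worst-case data, the critical batch size is $b_*\sim\frac13(2/\pi)^{4/3}N^{2/3}\log N$. With batches of size $\gamma b_*$, $0<\gamma<1$, every choice of batches and learning rates, even an adaptive one, needs $\exp(\Omega(N^{2(1-\gamma)/3}))$ steps. Batches of consecutive points, with exponentially large learning rates, match this bound up to a constant in the exponent. They need only polynomially many steps when $\gamma\ge1$.

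Uniformly sampled batches have a much higher threshold. For a two-scale solution whose fine frequency $k$ is proportional to $N$, they need $\exp(\Omega(k^{2/3}))$ steps at every learning rate if their size is at most $(2-\epsilon)k$. One large step suffices if their size is at least $(2+\epsilon)k$.

## 1 Introduction

Let a loss $L$ be a sum over $N$ training points, and let $L_B$ be the partial sum over a batch $B$. ISGD chooses a batch $B_n$ and a learning rate $\alpha_n>0$, and takes the proximal step

$$
\theta_{n+1}\in\arg\min_\theta\Big\{\tfrac12\|\theta-\theta_n\|^2+\alpha_nL_{B_n}(\theta)\Big\}.\tag{1}
$$

The new iterate solves the backward Euler equation $\theta_{n+1}=\theta_n-\alpha_n\nabla L_{B_n}(\theta_{n+1})$. The full-batch method is called implicit gradient descent (IGD). On a convex quadratic, IGD multiplies the error along an eigenvalue $\lambda$ by $(1+\alpha\lambda)^{-1}$. A large learning rate therefore removes the effect of ill-conditioning on the number of steps.

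Li, Chen and Huang (2023) proposed ISGD for PINNs with multi-scale solutions and reported that it is robust to both the learning rate and the batch size. Their Theorem 1 concerns full-batch regression with a two-layer network. If $\lambda_0$ is the least eigenvalue of the limiting Gram matrix, it gives

$$
L(\theta_n)\le(1+\alpha\lambda_0/2)^{-n}L(\theta_0)
$$

for width $m\gtrsim N^4/\lambda_0^4$ and $\alpha\lesssim\lambda_0/N^2$. Xu et al. (2024) extended the theorem to PINNs and to arbitrary learning rates, at a width that grows with the learning rate. With $\alpha=1/\lambda_0$, the rate no longer depends on $\lambda_0$.

We ask how much of this gain survives mini-batching. In our model, $\lambda_0=\exp(-\Theta(N^{2/3}))$, so the answer decides between polynomially and exponentially many steps.

### 1.1 Contributions

All results concern the periodic two-layer tanh model of Section 2, with exact steps (1) and any width $m\ge\lambda_0^{-4}$. They hold with high probability for the nonlinear network itself. Put

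$$
\ell=\Big(\frac{N^2}{32\pi}\Big)^{1/3},\qquad \mathcal E(b)=\ell\,e^{-\pi b/(4\ell)},\qquad b_*=\frac4\pi\,\ell\log\ell .\tag{2}
$$

- **A lower bound for every batch rule.** For a solution containing the highest grid frequency, ISGD with batches of at most $b$ points needs at least $N^{-C}e^{c\mathcal E(b)}$ steps. The batches and learning rates may be chosen with full knowledge of the problem and the initialization.
- **A matching construction.** If $b\ge C_0\ell$ and $\alpha_n\ge1/\lambda_0$, random arcs of $b$ consecutive points converge linearly at rate $1-N^{-C}e^{-C\mathcal E(b)}$, for all data bounded by $N^2$. This identifies the critical batch size $b_*$, including its leading constant.
- **A Nyquist threshold for uniform sampling.** For a fine scale of frequency $k\asymp N$, uniform batches pass from $e^{\Omega(\ell)}$ steps at any learning rate to one step with $\alpha_0\ge1/\lambda_0$. The transition occurs at batch size $(2+o(1))k$.

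### 1.2 Related Work

**Implicit gradient methods.** Toulis and Airoldi (2017) and Asi and Duchi (2019) studied the stability of stochastic proximal steps for generalized linear models and convex losses. The network analyses of Li, Chen and Huang (2023) and Xu et al. (2024) use the full batch. Like them, we control the Jacobian near initialization, following Du et al. (2019).

**Block Kaczmarz methods.** For a linear model, (1) is a regularized block Kaczmarz step (Goldshlager, Hu and Lin 2025). For independent, identically distributed blocks, the rate of the unregularized method is the least eigenvalue of an expected projection (Gower and Richtárik 2015). We use this principle in our upper bound.

Explicit rates are known for determinantal sampling (Mutný, Dereziński and Krause 2020), Gaussian sketches (Dereziński and Rebrova 2024), and uniform blocks after a randomized transform (Dereziński et al. 2025). They are governed by the ratio of the least eigenvalue to the spectral tail beyond an index of order $b$. For our Gram matrix, the ratio with the tail beyond index $b$ is $e^{-\Theta(N^{2/3})}$ for every $b\le0.99N$. Arcs achieve an inverse-polynomial rate with $b=O(N^{2/3}\log N)$.

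Tu et al. (2017) constructed matrices on which uniform blocks beat every fixed partition, and proved lower bounds for independent, identically distributed blocks. In our example, overlapping local blocks beat uniform ones exponentially, and our lower bound allows adaptive selection. Local patches are an established tool in radial basis function interpolation (Beatson, Light and Billings 2000). We know of no earlier sharp threshold for their size over all selection rules.

**PINNs and spectral bias.** PINNs were introduced by Raissi, Perdikaris and Karniadakis (2019). Their difficulty with high frequencies has been linked to small tangent-kernel eigenvalues (Wang, Wang and Perdikaris 2021). Murray et al. (2023) proved a stretched-exponential upper bound on these eigenvalues for tanh. We need two-sided bounds up to polynomial factors and derive them below.

**Analytic tools.** We borrow two devices from quadrature theory: Blaschke products in a strip (see Sugihara 1997) and double-exponential windows (Takahasi and Mori 1974). The logarithm in $b_*$ has the same origin as the logarithmic integral in Ingham's (1934) uncertainty principle.

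### 1.3 Organization of the paper

Section 2 describes the model and gives two motivating examples. Section 3 states the theorems, and Section 4 compares the sampling rules. Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Physics-informed neural networks on the circle

Fix $\nu\in[0,1]$ and consider

$$
u-\nu u''=f\qquad\text{on }\mathbb R/2\pi\mathbb Z .
$$

Periodicity is built into the network through the input $x(t)=(\cos t,\sin t,1)$:

$$
u_\theta(t)=\frac1{\sqrt m}\sum_{r=1}^ma_r\tanh\big(w_r^Tx(t)\big),\qquad\theta=(w_1,\dots,w_m).
$$

The collocation points are $t_s=2\pi s/N$ for $s\in\mathbb Z_N$, with $N$ even. Set $y_s=f(t_s)$ and

$$
F_s(\theta)=(u_\theta-\nu u_\theta'')(t_s),\qquad L_B(\theta)=\frac12\sum_{s\in B}(F_s(\theta)-y_s)^2,\qquad L=L_{\mathbb Z_N}.
$$

Dividing $L_B$ by $|B|$ would only rescale the learning rate. For $\nu=0$, this is the regression model of Li, Chen and Huang, and their assumptions on the activation and the inputs hold.

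Let $\varphi_s(w)=(1-\nu\partial_t^2)\tanh(w^Tx(t))|_{t=t_s}$. The limiting Gram matrix and its least eigenvalue are

$$
H_{ss'}=\mathbb E_{w\sim\mathcal N(0,I_3)}\langle\nabla\varphi_s(w),\nabla\varphi_{s'}(w)\rangle,\qquad\lambda_0=\lambda_{\min}(H).
$$

Lemma 1 shows that $\log(1/\lambda_0)=3\pi\ell+O(\log N)$.

**The two-scale problem.** Our hard instances have the exact solution $\sin t+0.1\cos kt$. Their data split as $y=y^{\rm lo}+y^{\rm hi}$, where

$$
y_s^{\rm lo}=(1+\nu)\sin t_s,\qquad y_s^{\rm hi}=0.1(1+\nu k^2)\cos kt_s .
$$

A network that fits only the coarse scale has loss $\frac12\|y^{\rm hi}\|^2$. We count the steps needed to get below a quarter of this value:

$$
T_k=\inf\Big\{n:\ L(\theta_n)<\tfrac18\|y^{\rm hi}\|^2\Big\}.
$$

### 2.2 Heuristic examples

These examples motivate the results and are not used in the proofs.

**One point.** In the linearized network, even $\alpha=\infty$ only projects onto the equations in the batch. A single equation is dominated by the low frequencies of the kernel. Its hyperplane therefore carries very little information about the fine scale, however accurately it is enforced.

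**Consecutive points.** Enforcing $q+1$ consecutive equations also enforces their $q$-th finite difference. This difference weights the angular frequency $\omega$ by $|2\sin(\omega/2)|^q$, which suppresses the dominant low frequencies. An arc can thus isolate the fine scale with far fewer points than a scattered batch.

We call $\{s,s+1,\dots,s+b-1\}\subset\mathbb Z_N$, with $s$ uniform, a *random arc*.

## 3 Training dynamics analysis of ISGD

**Assumption 1.** The $w_r\sim\mathcal N(0,I_3)$ and $a_r\sim\mathrm{Unif}\{-1,1\}$ are initialized independently. The $a_r$ stay fixed, and $m\ge\lambda_0^{-4}$.

**Assumption 2.** Each step is a global minimizer in (1). Ties are broken by any measurable rule that depends on the past and the current batch.

Assumption 1 includes every width covered by Theorem 1 of Li, Chen and Huang in this model. Below, $c,C,C_0$ are positive absolute constants, and $c_\epsilon>0$ depends only on a fixed $\epsilon\in(0,\frac12]$. The constants $c,C,c_\epsilon$ may change between occurrences. We always take $N$ sufficiently large in terms of $\epsilon$.

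**Arbitrary batches.** Our first theorem limits every way of running ISGD.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-3/N$ over the initialization, the following hold for all sequences of learning rates and all sequences of batches with at most $b$ points.*

*(a) For the two-scale problem with $k=N/2$,*
$$T_k\ge N^{-C}\exp\big(c\,\mathcal E(b)\big).$$

*(b) For the two-scale problem with $\epsilon N\le k\le N/2$, if $b\le c_\epsilon\ell$, then $T_k\ge\exp(c_\epsilon\ell)$.*

**Arcs.** The dependence on $b$ in part (a) is attained by a rule that never looks at the data.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $|y_s|\le N^2$ for all $s$, and $C_0\ell\le b\le N$. Let the batches be random arcs of $b$ points, independent of each other and of the initialization. Let $\alpha_n\ge1/\lambda_0$. With probability at least $1-4/N$, for all $n\ge0$,*

$$
L(\theta_n)\le\frac{CN^3}{\lambda_0}\Big(1-N^{-C}e^{-C\mathcal E(b)}\Big)^nL(\theta_0).
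$$

**Uniform batches.** The usual sampling rule has a different threshold.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and consider the two-scale problem with $\epsilon N\le k\le N/2$. Let each $B_n$ be uniformly distributed over the $b$-element subsets of $\mathbb Z_N$, with arbitrary dependence between steps. Each of the following holds with probability at least $1-4/N$.*

*(a) If $b\le(2-\epsilon)k$, then $T_k\ge\exp(c_\epsilon\ell)$ for all sequences of learning rates.*

*(b) If $(2+\epsilon)k\le b\le N$ and $\alpha_0\ge1/\lambda_0$, then $L(\theta_1)\le\exp(-c_\epsilon\ell)$.*

Theorem 3 covers both independent sampling and random reshuffling into batches of size $b$.

## 4 Comparison of sampling rules

For the two-scale problem, $L(\theta_0)\le N^C$ on the event in Lemma 2. Theorem 2 therefore gives $T_k\le N^Ce^{C\mathcal E(b)}$. Also, $\mathcal E(\gamma b_*)=\ell^{1-\gamma}$. Combining Theorems 1 and 2 gives the critical batch size.

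**Corollary.** *Suppose Assumptions 1 and 2 hold. Take $k=N/2$ and $b=\lceil\gamma b_*\rceil$, with $\gamma>0$ fixed. With probability $1-O(1/N)$, the least value of $T_k$ over all batches and learning rates is*

$$
\exp\big(\Theta(N^{2(1-\gamma)/3})\big)\quad\text{if }\gamma<1,\qquad\text{at most }N^C\quad\text{if }\gamma\ge1 .
$$

*Random arcs with $\alpha_n=1/\lambda_0$ achieve the upper bounds.*

The threshold can also be written in terms of the least Gram eigenvalue:

$$
b_*\sim\frac13\Big(\frac2\pi\Big)^{4/3}N^{2/3}\log N\sim\frac4{3\pi^2}\log\frac1{\lambda_0}\,\log\log\frac1{\lambda_0}.
$$

The separation between sampling rules persists when the grid resolves the solution. With four points per wavelength, $N=4k$, the theorems give the following bounds with high probability.

| Batch rule | Batch size | Learning rate | Steps $T_k$ |
|---|---|---|---|
| Any | $\le ck^{2/3}$ | Any | $\ge\exp(ck^{2/3})$ |
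| Random arcs | $\ge Ck^{2/3}\log k$ | $\ge1/\lambda_0$ | $\le k^C$ |
| Uniform | $\le1.9k$ | Any | $\ge\exp(ck^{2/3})$ |
| Uniform | $\ge2.1k$ | $\ge1/\lambda_0$ | $\le1$ |

## 5 Conclusion

For wide tanh networks on the circle, the conditioning benefit of implicit steps depends sharply on the batch. With worst-case data, no batch rule or learning rate retains it below $(1-\epsilon)b_*$ points, and arcs retain it at $b_*$. Uniform sampling needs two points per wavelength in a single batch.

We count exact implicit steps and do not bound the work of an inner solver. The width, and the learning rate in the upper bounds, are exponential in $N^{2/3}$. The theorems therefore do not address the narrower, deeper networks and inexact steps in the experiments of Li, Chen and Huang. For a fixed ratio $k/N<1/2$, our bounds on the best batch size differ by a factor of order $\log N$.

## References

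- Asi, H.; Duchi, J. 2019. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29.
- Beatson, R.; Light, W.; Billings, S. 2000. Fast solution of the radial basis function interpolation equations: domain decomposition methods. *SIAM J. Sci. Comput.* 22.
- Dereziński, M.; Needell, D.; Rebrova, E.; Yang, J. 2025. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
- Dereziński, M.; Rebrova, E. 2024. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
- Du, S.; Lee, J.; Li, H.; Wang, L.; Zhai, X. 2019. Gradient descent finds global minima of deep neural networks. *ICML*.
- Goldshlager, G.; Hu, J.; Lin, L. 2025. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882.
- Gower, R.; Richtárik, P. 2015. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
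- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ingham, A. 1934. A note on Fourier transforms. *J. London Math. Soc.* 9.
- Li, Y.; Chen, S.-C.; Huang, S.-J. 2023. Implicit stochastic gradient descent for training physics-informed neural networks. arXiv:2303.01767.
- Murray, M.; Jin, H.; Bowman, B.; Montúfar, G. 2023. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.
- Mutný, M.; Dereziński, M.; Krause, A. 2020. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561.
- Raissi, M.; Perdikaris, P.; Karniadakis, G. 2019. Physics-informed neural networks. *J. Comput. Phys.* 378.
- Sugihara, M. 1997. Optimality of the double exponential formula: functional analysis approach. *Numer. Math.* 75.
- Takahasi, H.; Mori, M. 1974. Double exponential formulas for numerical integration. *Publ. RIMS* 9.
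- Toulis, P.; Airoldi, E. 2017. Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.* 45.
- Tu, S.; Venkataraman, S.; Wilson, A.; Gittens, A.; Jordan, M.; Recht, B. 2017. Breaking locality accelerates block Gauss-Seidel. arXiv:1701.03863.
- Wang, S.; Wang, H.; Perdikaris, P. 2021. On the eigenvector bias of Fourier feature networks. *Comput. Methods Appl. Mech. Engrg.* 384.
- Xu, X.; Du, T.; Kong, W.; Shan, B.; Huang, Z.; Li, Y. 2024. Convergence of implicit gradient descent for training two-layer physics-informed neural networks. arXiv:2407.02827.

## Appendix A: Proofs of Theorems 1–3

We measure the residual in the norm defined by $H^{-1}$. In this norm, progress at frequency $k$ is controlled by the angle between the $k$-th Fourier mode and a subspace determined by the batch. Lemmas 2–4 establish this for the nonlinear network. Lemmas 5 and 6 then estimate the angle from both sides. The lemmas are proved in Appendix B.

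**Notation.** Let $\omega_j=2\pi j/N$ and $\phi_j=N^{-1/2}(e^{\mathrm i\omega_js})_s$. Expand vectors as $\chi=\sum_j\hat\chi_j\phi_j$. The matrix $H$ is circulant, so $H\phi_j=\mu_j\phi_j$. By Lemma 1,

$$
N^{-C}e^{-2Q(\omega_j)}\le\mu_j\le N^Ce^{-2Q(\omega_j)}\quad(|j|\le N/2),\qquad Q(\omega)=\frac{3\pi\ell}2\Big(\frac{|\omega|}\pi\Big)^{2/3}.\tag{3}
$$

Put

$$
v(\theta)=H^{-1/2}(F(\theta)-y),\qquad v_n=v(\theta_n),\qquad R=\lambda_0^{-3/5},\qquad\eta=\lambda_0^{1/4}.
$$

Let $P_B$ be the orthogonal projection onto $\{H^{1/2}\chi:\operatorname{supp}\chi\subset B\}$. The squared cosine of the relevant angle is

$$
\rho_k(B):=\|P_B\phi_k\|^2=\max_{\chi\ne0,\ \operatorname{supp}\chi\subset B}\ \frac{\mu_k|\hat\chi_k|^2}{\sum_j\mu_j|\hat\chi_j|^2}\le1 .\tag{4}
$$

For a given $1\le k\le N/2$, define

$$
\ell_k=Q'(\omega_k)=\ell(\pi/\omega_k)^{1/3},\qquad\kappa(d)=\log\coth\frac{\pi|d|}{4\ell_k},\qquad\Phi_s(B)=\sum_{d\in\mathbb Z\setminus\{0\}}\kappa(d)\,\mathbf 1[s+d\in B],
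$$

where $s+d$ is taken modulo $N$. We have $\ell\le\ell_k\le N$. Since $\int_0^\infty\log\coth u\,du=\pi^2/8$, comparison with the integral gives

$$
\pi\ell_k-C\log N\le\sum_{d\ne0}\kappa(d)\le\pi\ell_k .\tag{5}
$$

If $k\ge\epsilon N$, then $\ell_k\le\epsilon^{-1/3}\ell$, and the terms with $|d|\ge N/2$ sum to at most $1$.

Throughout, we work on the initialization event $\Omega$ of Lemma 2, which has probability at least $1-3/N$.

### Proof of Theorem 1

Lemma 4 says that, for $k\ge\epsilon N$,

$$
\sum_{n<T}\big(\rho_k(B_n)+e^{-c_\epsilon\ell}\big)\le c\quad\Longrightarrow\quad T_k>T.\tag{6}
$$

Lemma 5 gives

$$
\rho_k(B)\le N^C\exp\Big(2\max_s\Phi_s(B)-2\ell_k\omega_k\Big).\tag{7}
$$

(a) Here $\ell_k=\ell$ and $\omega_k=\pi$. First suppose $b\le N/2$, and put $d_0=\lceil b/2+\ell\rceil$. The residues $s+d$ with $0<|d|\le d_0$ are distinct, and at least $2\ell$ of them lie outside $B$. For each of these, the inequality $\log\coth u\ge2e^{-2u}$ gives

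$$
\kappa(d)\ge2e^{-\pi d_0/(2\ell)}\ge c\,e^{-\pi b/(4\ell)}.
$$

By (5), $\Phi_s(B)\le\pi\ell-c\mathcal E(b)$ for every $s$. Hence (7) yields

$$
\rho_k(B)\le N^Ce^{-c\mathcal E(b)}.
$$

This also holds for $b>N/2$, because then $\mathcal E(b)\le1$. Since $\mathcal E(b)\le\ell$, (6) with $\epsilon=1/2$ proves (a).

(b) As $\kappa$ decreases in $|d|$,

$$
\Phi_s(B)\le1+\frac{8\ell_k}\pi\int_0^{\pi b/(4\ell_k)}\log\coth u\,du .
$$

We have $\omega_k\ge2\pi\epsilon$. If $b/\ell$ is small enough in terms of $\epsilon$, the right side is therefore at most $\ell_k\omega_k/2$. Then $\rho_k(B)\le N^Ce^{-2\pi\epsilon\ell}$, and (6) applies. ∎

### Proof of Theorem 2

By Lemma 6, every arc $B$ of $b$ points satisfies

$$
\rho_j(B)\ge\bar\rho:=N^{-C}e^{-C\mathcal E(b)}\qquad\text{for all }j.
$$

Choose $C_0\ge2$ large enough that $b\ge C_0\ell$ implies $\bar\rho\ge\lambda_0^{1/20}$. In particular, $9\eta\le\bar\rho/8$.

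For a random arc, $\mathbb EP_B$ commutes with cyclic shifts. It is therefore diagonal in the Fourier basis, with eigenvalues $\mathbb E\rho_j(B)\ge\bar\rho$.

Let $\tau$ be the first $n$ with $\|\theta_n-\theta_0\|+2\|v_n\|>R$. For $n<\tau$, Lemma 3(iii) and Jensen's inequality give

$$
\mathbb E\big[\|v_{n+1}\|\mid\text{past}\big]\le\Big(\sqrt{1-\tfrac34\bar\rho}+9\eta\Big)\|v_n\|\le(1-\bar\rho/4)\|v_n\| .
$$

Thus $(1-\bar\rho/4)^{-(n\wedge\tau)}\|v_{n\wedge\tau}\|$ is a nonnegative supermartingale. By the maximal inequality, with conditional probability at least $1-1/N$,

$$
\|v_n\|\le N(1-\bar\rho/4)^n\|v_0\|\qquad\text{for all finite }n\le\tau.\tag{8}
$$

Lemma 2 gives $\|v_0\|\le N^3\lambda_0^{-1/2}$. On the event (8), Lemma 3(i) shows that for $n\le\tau$,

$$
\|\theta_n-\theta_0\|+2\|v_n\|\le2\sum_{i=0}^n\|v_i\|\le\frac{8N\|v_0\|}{\bar\rho}\le8N^4\lambda_0^{-11/20}<R .
$$

Hence $\tau=\infty$. Finally, $2L(\theta_n)\le\|H\|\|v_n\|^2$, $\|H\|\le\operatorname{tr}H\le CN$, and $\|v_0\|^2\le2L(\theta_0)/\lambda_0$. Substituting (8) proves the theorem. ∎

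### Proof of Theorem 3

We use Theorem 4 of Hoeffding (1963). It states that the expectation of a continuous convex function of a sum sampled without replacement is at most its value for sampling with replacement. In particular, Hoeffding's tail bound holds without replacement.

(a) For $0<\beta\le1/2$,

$$
\sum_{d\ne0}(e^{\beta\kappa(d)}-1)\le\frac{8\ell_k}\pi\int_0^\infty(\coth^\beta u-1)\,du\le\pi\ell_k\beta(1+C\beta).
$$

The last step uses $e^x-1\le x+x^2e^x$ and the integrability of $(\log\coth u)^2\coth^{1/2}u$. The terms of $\Phi_s$ with $|d|\ge N/2$ contribute at most $1$. Applying Hoeffding's comparison to the others gives

$$
\mathbb Ee^{\beta\Phi_s(B)}\le e\cdot\exp\Big(\frac{\pi b}N\,\ell_k\beta(1+C\beta)\Big).
$$

By hypothesis, $\pi b/N\le(1-\epsilon/2)\omega_k$. Take $\beta$ to be a small constant multiple of $\epsilon$. Since $\rho_k\le\rho_k^{\beta/2}$, (7) gives

$$
\mathbb E\rho_k(B)\le N^Ce^{-\beta\ell_k\omega_k}\sum_s\mathbb Ee^{\beta\Phi_s(B)}\le N^Ce^{-\epsilon\beta\ell_k\omega_k/4}\le e^{-c_\epsilon\ell}.
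$$

Let $T=\lceil e^{c'_\epsilon\ell}\rceil$ with $c'_\epsilon>0$ small enough. By linearity of expectation and Markov's inequality, the hypothesis of (6) holds with probability at least $1-1/N$.

(b) Write $B=B_0$ and $z_s=e^{\mathrm it_s}$. Define

$$
U(s)=\sum_{s'\in B\setminus\{s\}}\log|z_s-z_{s'}| .
$$

Each summand is at most $\log N$ in absolute value. Since $\prod_{s'\ne s}|z_s-z_{s'}|=N$, we have $\mathbb EU(s)=(b/N)\log N$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$,

$$
\max_s|U(s)|\le2\sqrt N\log^2N=o(\ell).
$$

Fix $s\notin B$, and put $B'=B\cup\{s\}$ and $j_0=\lfloor(b-1)/2\rfloor$. Let $\chi$ be supported on $B'$, with

$$
\chi_{s'}\ \propto\ z_{s'}^{j_0}\prod_{s''\in B'\setminus\{s'\}}(z_{s'}-z_{s''})^{-1},\qquad|\chi_s|=1 .
$$

The bound on $U$ gives $\|\chi\|_1\le e^{o(\ell)}$. A divided difference on $b+1$ nodes annihilates polynomials of degree at most $b-1$. Hence $\hat\chi_j=0$ for $|j|<b/2$, and (3) gives

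$$
\|H^{1/2}\chi\|\le e^{-Q(\pi b/N)+o(\ell)} .
$$

Let $\mathbf r=F(\theta_1)-y=H^{1/2}v_1$. By (3) and Lemma 2, $\|v_0\|\le N^Ce^{Q(\omega_k)}\le R/2$. Lemmas 2 and 3(i) then give

$$
\|v_1\|\le4\|v_0\|,\qquad\max_{s'\in B}|\mathbf r_{s'}|\le2\lambda_0^{1/2}\|v_0\| .
$$

Since $\lambda_0^{1/2}\le N^Ce^{-Q(\pi)}$, it follows that

$$
|\mathbf r_s|\le|\chi^T\mathbf r|+\|\chi\|_1\max_{s'\in B}|\mathbf r_{s'}|\le\exp\big(Q(\omega_k)-Q(\pi b/N)+o(\ell)\big).
$$

The same bound holds on $B$. Finally, $\pi b/N\ge(1+\epsilon/2)\omega_k$, so the exponent is at most $-c_\epsilon\ell$. Summing the squares proves (b). ∎

## Appendix B: Lemmas used in the proofs

**Lemma 1 (spectrum).** *The matrix $H$ is circulant and satisfies (3). In particular, $\log(1/\lambda_0)=3\pi\ell+O(\log N)$.*

*Proof.* Write $\tanh'(z)=\int_{\mathbb R}\sigma(\xi)e^{\mathrm i\xi z}\,d\xi$, where

$$
\sigma(\xi)=\frac{\xi}{2\sinh(\pi\xi/2)}\asymp(1+|\xi|)e^{-\pi|\xi|/2}.
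$$

Gaussian integration gives

$$
G(t):=\mathbb E\big[\tanh'(w^Tx(0))\tanh'(w^Tx(t))\big]=\iint\sigma(\xi)\sigma(\zeta)\,e^{-\xi^2-\zeta^2+\xi\zeta(1+\cos t)}\,d\xi\,d\zeta .
$$

By rotation invariance, $H_{ss'}$ is the value of $(1-\nu\partial_t^2)^2[(1+\cos t)G(t)]$ at $t_s-t_{s'}$. If $g_j$ denotes the $j$-th Fourier coefficient of $G$, then

$$
\mu_j=N\sum_{j'\equiv j\ (\mathrm{mod}\ N)}(1+\nu j'^2)^2\Big(g_{j'}+\tfrac12g_{j'-1}+\tfrac12g_{j'+1}\Big).\tag{9}
$$

Use $e^{z\cos t}=\sum_jI_j(z)e^{\mathrm ijt}$, where $I_j$ is the modified Bessel function, and put $p_j(z)=e^{-z}I_j(z)$. Combining the four quadrants gives

$$
g_j=2\iint_{\xi,\zeta>0}\sigma(\xi)\sigma(\zeta)\,e^{-(\xi-\zeta)^2}\big(1+(-1)^je^{-2\xi\zeta}\big)\,p_j(\xi\zeta)\,d\xi\,d\zeta>0 .
$$

We have $g_{-j}=g_j$. For large $j>0$, let $u_j=(j^2/\pi)^{1/3}$. The function $\pi u+j^2/(2u^2)$ on $u>0$ has minimum $\frac32\pi u_j$, attained at $u_j$. We show that $g_j$ equals $e^{-3\pi u_j/2}$ up to factors $j^{\pm C}$.

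*Upper bound.* For $z>0$, the $p_j(z)$ form a probability distribution on $\mathbb Z$, with $\sum_jp_j(z)e^{\tau j}=e^{z(\cosh\tau-1)}$. Put $u=\sqrt{\xi\zeta}$ and $\bar u=\max(u,u_j/2)$, and take $\tau=j/\bar u^2$. Both $\tau$ and $j^4/\bar u^6$ are bounded, so

$$
p_j(u^2)\le Ce^{-j^2/(2\bar u^2)} .
$$

It follows that $e^{-\pi u}p_j(u^2)\le Ce^{-3\pi u_j/2}$. For $u\ge u_j/2$, this uses the minimum above. For $u<u_j/2$, it uses $j^2/(2\bar u^2)=2\pi u_j$.

Since $(\xi+\zeta)/2\ge u$, the region $\xi+\zeta\le4u_j$ contributes at most $j^Ce^{-3\pi u_j/2}$. Its complement contributes at most $j^Ce^{-2\pi u_j}$, because $p_j\le1$.

*Lower bound.* Restrict the integral to $\xi,\zeta\in[u_j,u_j+1]$, and put $z=\xi\zeta\asymp j^{4/3}$. Choose an integer $n\equiv j\pmod2$ with $|n-z|\le1$. Keeping one term of the series for $I_j$ and applying Stirling's formula gives

$$
p_j(z)\ge\frac{e^{-z}z^n}{n!}\,2^{-n}\binom n{(n-j)/2}\ge\frac cz\exp\Big(-\frac{j^2}{2n}-\frac{Cj^4}{n^3}\Big)\ge\frac cz\,e^{-\pi u_j/2}.
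$$

The remaining factors in the integrand are at least $ce^{-\pi u_j}$. This proves the lower bound. Bounded values of $j$ are covered by $g_j>0$.

Finally, $\frac32\pi u_j=\frac32\pi^{2/3}j^{2/3}=2Q(\omega_j)$. For $|j|\le N/2$, every index in (9) has $|j'|\ge|j|$. Summing the estimates proves (3). ∎

**Lemma 2 (initialization).** *Let $A(\theta)$ be the Jacobian of $v(\theta)$. Under Assumption 1, there is an event $\Omega$ of probability at least $1-3/N$ on which $\|H^{-1/2}F(\theta_0)\|\le N$ and, for some matrix $A_0$ with $A_0A_0^T=I$,*

$$
\|A(\theta)-A_0\|\le\eta\qquad\text{whenever }\|\theta-\theta_0\|\le R .
$$

*Proof.* Each $\varphi_s$ is odd in $w$. For real $\chi$, the Gaussian Poincaré inequality therefore gives

$$
\mathbb E(\chi^TF(\theta_0))^2=\operatorname{Var}\Big(\sum_s\chi_s\varphi_s(w)\Big)\le\chi^TH\chi .
$$

Thus $\mathbb E\|H^{-1/2}F(\theta_0)\|^2\le N$, and the first claim fails with probability at most $1/N$.

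Direct differentiation shows that $\|\nabla\varphi_s(w)\|+\|\nabla^2\varphi_s(w)\|\le C(1+\|w\|^2)$. Let $J$ be the Jacobian of $F$. The matrix $J(\theta_0)J(\theta_0)^T$ is an average of $m$ independent matrices with mean $H$, so

$$
\mathbb E\|J(\theta_0)J(\theta_0)^T-H\|_F^2\le CN^2/m.
$$

Outside an event of probability $1/N$, it follows that $\|A(\theta_0)A(\theta_0)^T-I\|\le CN^{3/2}\lambda_0$. The polar factor $A_0$ of $A(\theta_0)$ then satisfies $\|A(\theta_0)-A_0\|\le\eta/2$.

Outside another event of probability $1/N$, the initial weights satisfy $\max_r\|w_r\|^2\le C\log m$. Treating $\|h\|\le1$ and $\|h\|>1$ separately gives

$$
\|\nabla\varphi_s(w+h)-\nabla\varphi_s(w)\|\le C(1+\|w\|^2)\|h\|+C\|h\|^2 .
$$

Summing the squares over $s$ and $r$, we obtain, for $\|\theta-\theta_0\|\le R$,

$$
\|A(\theta)-A(\theta_0)\|\le C\sqrt{\frac N{\lambda_0m}}\,(R\log m+R^2)\le C\sqrt N\,\lambda_0^{3/10}\le\eta/2 .\qquad∎
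$$

**Lemma 3 (one step).** *On $\Omega$, let $v=v(\theta)$ and suppose $\|\theta-\theta_0\|+2\|v\|\le R$. Let $\theta^+$ be any step (1) from $\theta$, with batch $B$ and learning rate $\alpha$. Put $v^+=v(\theta^+)$.*

*(i) We have $\|\theta^+-\theta\|^2+2\alpha L_B(\theta^+)\le4\|v\|^2$.*

*(ii) We have $\theta^+-\theta=-A(\theta^+)^Tg$ for a vector $g$ with $P_Bg=g$, $\langle g,v^+\rangle\ge0$, and $\|\theta^+-\theta\|\ge(1-\eta)\|g\|$.*

*(iii) If $\alpha\ge1/\lambda_0$, then*
$$\|v^+\|\le\big(\|v\|^2-\tfrac34\|P_Bv\|^2\big)^{1/2}+9\eta\|v\|.$$

*Proof.* On the ball $\|z\|\le2\|v\|$, the map $z\mapsto z-v(\theta+A_0^Tz)$ has Lipschitz constant at most $\eta\le1/2$. It sends $0$ to $-v$, so it maps the ball into itself. Its fixed point gives a zero of the residual within distance $2\|v\|$ of $\theta$. Comparing $\theta^+$ with this point in (1) proves (i). In particular, $\|\theta^+-\theta_0\|\le R$.

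Let $\Pi_B$ be the coordinate projection onto $B$, and put $M=H^{1/2}\Pi_BH^{1/2}$. Then $L_B=\frac12v^TMv$, and $M$ has the same range as $P_B$. Stationarity in (1) gives (ii) with $g=\alpha Mv^+$.

By (i) and (ii), $\|g\|\le3\|v\|$. Integrating $A$ along the step gives $v^+-v=-(I+Z)g$, where $\|Z\|\le2\eta+\eta^2\le3\eta$. Hence

$$
v^+=(I+\alpha M)^{-1}(v-Zg).
$$

The nonzero eigenvalues of $M$ are the eigenvalues of the principal submatrix $H_{BB}$, so they are at least $\lambda_0$. For $\alpha\ge1/\lambda_0$, the matrix $(I+\alpha M)^{-1}$ has norm at most $1/2$ on the range of $P_B$ and is the identity on its orthogonal complement. This proves (iii). ∎

**Lemma 4 (slow growth).** *On $\Omega$, the implication (6) holds for the two-scale problem with $\epsilon N\le k\le N/2$, for all batches and learning rates.*

*Proof.* Put $S=\mu_k^{-1/2}\|y^{\rm hi}\|$ and $\psi=y^{\rm hi}/\|y^{\rm hi}\|$. Then $H\psi=\mu_k\psi$ and, by (3),

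$$
e^{c_\epsilon\ell}\le S\le N^3\lambda_0^{-1/2}\le R/5 .
$$

Lemma 2 and $\mu_1\ge N^{-C}$ give $\|v_0+S\psi\|\le N^C$. The unit vector $\psi$ lies in the span of $\phi_k$ and $\phi_{-k}$, and $P_B$ is real. Consequently,

$$
\|P_Bv_0\|\le N^C+S\sqrt{2\rho_k(B)} .\tag{10}
$$

Let $D_n=\|\theta_n-\theta_0\|^2$, and suppose $D_n\le S^2/100$. Then $\|v_n-v_0\|\le S/5$, so $|\langle v_n,\psi\rangle|\ge S/2$. It follows that

$$
L(\theta_n)\ge\tfrac12\mu_k\langle v_n,\psi\rangle^2\ge\tfrac18\|y^{\rm hi}\|^2 .\tag{11}
$$

Also $\|v_n\|\le2S$, so Lemma 3 applies and gives $\sqrt{D_{n+1}}\le5S$. By Lemma 2,

$$
A(\theta_{n+1})(\theta_{n+1}-\theta_0)=v_{n+1}-v_0+\zeta,\qquad\|\zeta\|\le10\eta S .
$$

Write $\Delta=\theta_{n+1}-\theta_n$, and take $g$ from Lemma 3(ii). Then

$$
\begin{aligned}
D_{n+1}-D_n&=2\langle\Delta,\theta_{n+1}-\theta_0\rangle-\|\Delta\|^2\\
&=-2\langle g,v_{n+1}-v_0+\zeta\rangle-\|\Delta\|^2\\
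&\le2\|g\|\big(\|P_{B_n}v_0\|+10\eta S\big)-\tfrac14\|g\|^2\\
&\le4\big(\|P_{B_n}v_0\|+10\eta S\big)^2 .
\end{aligned}
$$

This bound does not involve the learning rate. By (10), it is at most $CS^2(\rho_k(B_n)+e^{-c_\epsilon\ell})$.

Under the hypothesis of (6), with $c$ small enough, induction gives $D_n\le S^2/100$ for all $n\le T$. Now (11) gives $T_k>T$. ∎

**Lemma 5 (arbitrary batches).** *Inequality (7) holds for every nonempty $B$ and every $1\le k\le N/2$.*

*Proof.* Let $\chi$ be supported on $B$, with $\sum_j\mu_j|\hat\chi_j|^2=1$. Index the frequencies by $0\le j<N$. By (3) and the concavity of $Q$ on $[0,\pi]$,

$$
|\hat\chi_j|\le N^Ce^{Q(\pi-|\omega_j-\pi|)}\le N^C\exp\big(Q(\omega_k)+\ell_k(\pi-\omega_k)-\ell_k|\omega_j-\pi|\big).
$$

Consider the entire function

$$
X(z)=N^{-1/2}\sum_{j=0}^{N-1}\hat\chi_je^{\mathrm i(\omega_j-\pi)z}.
$$

At each integer $s$, we have $X(s)=(-1)^s\chi_s$. On the strip $|\operatorname{Im}z|<\ell_k$, the coefficient bound gives

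$$
|X(z)|\le N^Ce^{Q(\omega_k)+\ell_k(\pi-\omega_k)}.
$$

Fix $s\in B$. The map $z\mapsto\tanh(\pi(z-s)/(4\ell_k))$ sends this strip conformally onto the unit disc and sends $s$ to $0$. Moreover, $X$ vanishes at every integer $s+d$ whose residue is outside $B$. Dividing by the corresponding Blaschke factors and applying the maximum principle gives

$$
|\chi_s|\le\sup_{|\operatorname{Im}z|<\ell_k}|X(z)|\prod_{d:\ s+d\notin B}\tanh\frac{\pi|d|}{4\ell_k}.
$$

By (5), the product is at most $N^Ce^{\Phi_s(B)-\pi\ell_k}$. Therefore

$$
|\chi_s|\le N^Ce^{Q(\omega_k)-\ell_k\omega_k+\Phi_s(B)} .
$$

Use $|\hat\chi_k|\le\sqrt N\max_s|\chi_s|$ and (3) in (4) to obtain (7). ∎

**Lemma 6 (arcs).** *If $B$ is an arc of $b$ points and $2\ell\le b\le N$, then $\rho_j(B)\ge N^{-C}e^{-C\mathcal E(b)}$ for every $j$.*

*Proof.* For $j=0$, a vector $\chi$ supported at one point gives $\rho_0(B)\ge\mu_0/\operatorname{tr}H\ge N^{-C}$. By symmetry, we may assume $1\le j\le N/2$.

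By (3) and (4), it suffices to find a nonzero trigonometric polynomial $p$, with frequencies in $b$ consecutive integers, such that

$$
e^{-Q(\omega_j)}|p(\omega_j)|\ge N^{-C}e^{-C\mathcal E(b)}\max_{|\omega|\le\pi}e^{-Q(\omega)}|p(\omega)| .\tag{12}
$$

We take $p$ to be the product of a sharply peaked window and a finite-difference factor.

*The window.* Set

$$
n_0=\Big\lfloor\frac b2-1-\frac{\pi\ell}6\Big\rfloor,\qquad\Lambda=\max\big\{1,\ 2\pi\ell e^{-\pi n_0/(2\ell)}\big\}\le1+C\mathcal E(b),
$$

and define

$$
W(z)=\exp\Big(-\Lambda\cosh\frac{\pi z}{2\ell}\Big),\qquad K(\omega)=\sum_{|n|\le n_0}W(n)e^{-\mathrm in\omega}.
$$

Clearly $K(0)\ge e^{-\Lambda}$. We claim that

$$
|K(\omega)|\le C\ell^2e^{-\ell|\omega|}\qquad(|\omega|\le\pi).\tag{13}
$$

For $|\operatorname{Im}z|\le\ell-1$, we have $\cos(\pi\operatorname{Im}z/(2\ell))\ge1/\ell$. Hence $|W(z)|\le\exp(-\pi|\operatorname{Re}z|/(2\ell^2))$ there. Shifting the contour bounds the Fourier transform of $W$ by $C\ell^2e^{-(\ell-1)|\omega|}$ for all real $\omega$. Poisson summation then gives (13) for the untruncated series.

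For $d\ge1$, the choice of $\Lambda$ gives

$$
\Lambda\cosh\frac{\pi(n_0+d)}{2\ell}\ge\pi\ell\,e^{\pi d/(2\ell)}\ge\pi\ell+d .
$$

The omitted terms thus sum to at most $2e^{-\pi\ell}$, which proves (13).

*The finite difference.* On $(0,\pi)$, define

$$
\Psi_\pm(\omega)=2\ell\big((\pi/\omega)^{1/3}\pm1\big)\tan(\omega/2),\qquad q_*=\sup_{0<\omega<\omega_j}\Psi_-(\omega).
$$

The elementary bounds

$$
(\pi/\omega)^{1/3}-1\le\frac{\pi-\omega}{3\omega},\qquad\tan\frac\omega2\le\frac{\pi\omega}{2(\pi-\omega)}
$$

give $0<q_*\le\pi\ell/3$. The function $\Psi_+$ is increasing and dominates $\Psi_-$. Hence $q_*\le\Psi_+(\omega)$ for $\omega_j<\omega<\pi$.

Let $h(\omega)=q_*\log\sin(\omega/2)-Q(\omega)$. Its derivative is

$$
h'(\omega)=\frac{q_*}2\cot\frac\omega2-\ell(\pi/\omega)^{1/3}.
$$

The choice of $q_*$ makes $h'\ge-\ell$ on $(0,\omega_j)$ and $h'\le\ell$ on $(\omega_j,\pi)$. Thus

$$
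h(\omega)\le h(\omega_j)+\ell|\omega-\omega_j|\qquad(0<\omega\le\pi).\tag{14}
$$

*The product.* Put $q=\lceil q_*\rceil$ and

$$
p(\omega)=(1-e^{-\mathrm i\omega})^qK(\omega-\omega_j).
$$

Its frequencies lie in $2n_0+q+1\le b$ consecutive integers, and $p(0)=0$. For $0<|\omega|\le\pi$, the circular distance from $\omega$ to $\omega_j$ is at least $\big||\omega|-\omega_j\big|$. So (13) and (14) give

$$
e^{-Q(\omega)}|p(\omega)|\le C\ell^2\,2^qe^{h(\omega_j)} .
$$

At $\omega_j$, the inequalities $q-q_*\le1$ and $\sin(\omega_j/2)\ge2/N$ give

$$
e^{-Q(\omega_j)}|p(\omega_j)|\ge\frac2N\,e^{-\Lambda}\,2^qe^{h(\omega_j)} .
$$

Since $\Lambda\le1+C\mathcal E(b)$, this proves (12). ∎
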